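# How far does the Cauchy law of the resolvent extend?

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a real energy $x$ inside the semi-circle, the normalized trace of the resolvent has the limiting characteristic function $\exp(ikx/2-\pi\rho(x)|k|)$. We determine how large $k$ may be in this formula, for the Gaussian $\beta$-ensemble with $\beta>0$ and $x\in(-2,2)$ fixed. The relative error tends to zero uniformly up to a threshold asymptotic to $k_*=\log^2N/(4\pi\beta\rho(x))$, and on no larger interval. We also obtain the asymptotics for all $k=O(\log^2N)$. At $k=s^2k_*$, with $s>0$ fixed and not an odd integer, the true modulus is the Cauchy one multiplied by $N^{(2/\beta)m(s-m)+o(1)}$, where $m$ is the integer closest to $s/2$.

## I. Introduction

On the real axis, the Stieltjes transform of a large random matrix keeps fluctuating, and its limiting law is Cauchy. This was computed for classical Gaussian ensembles in [1, 2]. Aizenman & Warzel [3] showed that the law is insensitive to level repulsion; see [4] for recent extensions. Bouchaud & Potters [5] recovered the characteristic function from a saddle point of the Coulomb gas, and suggested that this saddle point might also describe finite $N$ effects and large deviations. Their result is stated at fixed $k$, but the small parameter of their calculation is $k/(\beta N^2)$. One could therefore hope that their formula remains accurate when $k$ grows like a power of $N$.

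We show that, for the Gaussian ensemble at fixed $\beta$ and fixed bulk energy, it is already wrong by a power of $N$ when $k$ is of order $\log^2N$. The cause is the residual crystalline order of the gas, whose $m$-th harmonic has amplitude $N^{-2m^2/\beta}$. The characteristic function amplifies this harmonic by a factor exponential in $m\sqrt k$. In the first part of the paper we state the result and derive the amplification from an exact diffusion equation. In the second part we compute the harmonics.

## II. The Cauchy formula breaks down at $k$ of order $\log^2N$

### A. A sequence of transitions

Let $\lambda_1,\dots,\lambda_N$ have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^\beta e^{-N\beta\sum\lambda_j^2/4}$, and let $\rho(x)=\sqrt{4-x^2}/2\pi$. We fix $\beta>0$ and $x\in(-2,2)$; all constants may depend on them. For $k\ge0$ define
$$g(x)=\frac1N\sum_j\frac1{x-\lambda_j},\qquad \widehat P_N(k)=\mathbb E\,e^{ikg(x)}=e^{ikx/2-\pi\rho(x)k}\,R_N(k).$$
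The Cauchy law says that $R_N(k)\to1$ at fixed $k$. We write
$$\theta=\beta/2,\qquad q=\pi\rho(x),\qquad \kappa=qk,$$
$$c_m=\frac{e^{im\Theta}}{(8Nq^3)^{m^2/\theta}},\qquad \Theta=2\pi N\int_{-2}^x\rho+\Big(1-\frac1\theta\Big)\arcsin\frac x2 .$$
Set $b_0=1$ and, for $m\ge1$,
$$b_m(\kappa,\sigma)=\Gamma(1/\theta)^m\int\prod_{a<b}\Big(\frac{p_b-p_a}{i}\Big)^{2/\theta}\prod_{a=1}^m\Big(1+\frac{2\sigma}{\theta p_a}\Big)e^{p_a+2\kappa/(\theta p_a)}\frac{dp_a}{2\pi i}.\tag{2.1}$$
Here $p_a=c+iu_a-u_a^2/4c$ with $u_1<\dots<u_m$, the powers are principal, and $c>0$ is arbitrary. Put $B_m(\kappa)=b_m(\kappa,0)$. In particular
$$B_1(\kappa)=\Gamma(1/\theta)\sqrt{2\kappa/\theta}\;I_1\big(2\sqrt{2\kappa/\theta}\big).$$
Appendix A shows that $b_m$ is a real polynomial in $\sigma$ whose $m+1$ coefficients are positive for large $\kappa$, and that
$$B_m(\kappa)\sim C_m\,\kappa^{\frac m4(1+\frac{m-1}\theta)}e^{4m\sqrt{\kappa/\beta}}\quad(\kappa\to\infty),\qquad C_m>0.\tag{2.2}$$

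**Theorem 1.** *Fix $\beta>0$, $x\in(-2,2)$ and $A>0$. For every sufficiently large fixed $M$, uniformly in $0\le\kappa\le A\log^2N$,*
$$R_N(k)=\sum_{m=0}^M\overline{c_m}\,B_m(\kappa)+o\Big(\sum_{m=0}^M|c_mB_m(\kappa)|\Big).$$

**Corollary 2.** *In the same setting, let $k_*=\log^2N/(4\pi\beta\rho(x))$.*

*(i) For a sequence $k_N\ge0$, one has $\sup_{0\le k\le k_N}|R_N(k)-1|\to0$ if and only if*
$$4\sqrt{\pi\rho(x)k_N/\beta}-\frac2\beta\log N+\frac12\log\log N\longrightarrow-\infty .$$

*(ii) If $s>0$ is fixed and is not an odd integer, and $m$ is the integer closest to $s/2$, then*
$$\frac{\log|R_N(s^2k_*)|}{\log N}\longrightarrow\frac2\beta\,m(s-m).$$

*Proof.* By (2.2), the $m$-th term at $k=s^2k_*$ has modulus $N^{m(s-m)/\theta+o(1)}$. Unless $s$ is odd, a single term dominates, which gives (ii).

The function $|c_1|B_1$ increases continuously from $0$ and reaches $1$ at $s=1+o(1)$. Up to that point the terms with $m\ge2$ tend to zero uniformly, so $R_N=1+\overline{c_1}B_1+o(1)$. The supremum in (i) therefore tends to zero exactly when $|c_1|B_1(qk_N)\to0$. By (2.2), this is the stated condition. ∎

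The Cauchy law is thus independent of $\beta$, but its range of validity is not. At $s=2,4,6,\dots$, part (ii) reads
$$-\log|\widehat P_N(k)|=\pi\rho(x)k\Big(1-\frac{2+o(1)}{\log N}\Big).$$
The exponent of [5] is still correct to leading order, but its relative error is of order $1/\log N$, although $k/N^2=N^{-2+o(1)}$. At $x=0$ with $N$ odd, $\widehat P_N$ is real and $c_1<0$, so $\widehat P_N$ has its first zero at $(1+o(1))k_*$.

The exponents $2m^2/\beta$ come from Haldane's harmonic fluid picture [6]. The closest earlier result is that of Desrosiers & Forrester [7], who found them in the mean density for even $\beta$. As a check on our constants, $|c_1|B_1'(0)=2\Gamma(1+2/\beta)(8Nq^3)^{-2/\beta}$ is their first relative amplitude. Assiotis [8] recently obtained the leading large-distance term of the $\mathrm{Sine}_\beta$ pair correlation for all $\beta$. For $\beta=2$, weights with a pole in the bulk are related to Painlevé III [9]. We know of no earlier asymptotics for $\widehat P_N$ at $k\asymp\log^2N$. There it is smaller than every power of $N$, so no polynomial rate of convergence in law can determine it.

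### B. A closed equation for the trace and the self-energy

Put $y_j=Nq(\lambda_j-x)$, so that the mean spacing near $0$ is $\pi$. The confining force is $-\theta v(y)$, where
$$v(y)=x/q+\nu y,\qquad \nu=1/(Nq^2).$$
Let $\gamma_j$ be independent Gamma variables of shape $\theta$ and mean $1$, independent of the eigenvalues. Set
$$T(z)=\sum_j\frac1{z-y_j},\qquad S(z)=\sum_j\frac{\gamma_j}{z-y_j}.$$
For the classical ensembles, $qS$ is the self-energy in the Schur relation of [5]. For $\operatorname{Im}z\ge0$ and $\kappa,\sigma\ge0$, define
$$\Psi(z,\kappa,\sigma)=\mathbb E\,e^{-i\kappa T(z)-i\sigma S(z)}=\mathbb E\prod_j\phi(z-y_j),\qquad \phi(u)=e^{-i\kappa/u}\Big(\frac u{u+i\sigma/\theta}\Big)^\theta .$$
Then $|\Psi|\le1$ and $\Psi(0,\kappa,0)=\overline{\widehat P_N(k)}$. Translating all the $y_j$ by $-i\eta$ affects only the Gaussian weight. This shows that $\Psi$ is entire in $z$ and smooth in $\kappa,\sigma\ge0$, with
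$$|\Psi(z,\kappa,\sigma)|\le e^{\theta(\operatorname{Im}z)^2/2q^2}.\tag{2.3}$$

Now consider the following vector field, a variant of Calogero's goldfish [10]:
$$\dot y_j=\gamma_j-1,\qquad \dot\gamma_j=\gamma_j\Big(2\sum_{i\ne j}\frac{\gamma_i}{y_j-y_i}-v(y_j)\Big).$$
It has zero divergence in the coordinates $(y,\log\gamma)$. Along it, the logarithm of the probability density in these coordinates has derivative
$$-2\theta\sum_{i\neq j}\frac{(\gamma_i-1)(\gamma_j-1)}{y_j-y_i}=0 .$$
Integration by parts therefore gives $\mathbb E\,\dot O=0$; the singularities are integrable because $\beta>0$. Symmetrizing the double sums, one finds
$$\dot T=T'-S',\qquad \dot S=S'+S^2-v(z)S+\nu\sum_j\gamma_j .$$
We also have the Gamma identity $\mathbb E[(\gamma_j-1)O]=\theta^{-1}\mathbb E[\gamma_j\partial_{\gamma_j}O]$. For a holomorphic function $O$ of $T,S,S'$, evaluated at $z$ in the upper half-plane, these relations give
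$$\begin{aligned}\partial_z\mathbb E\,O=\mathbb E\Big[&S'\partial_TO-(S^2-vS+q^{-2})\partial_SO-\big((2S-v)S'-\nu S\big)\partial_{S'}O\\&-\tfrac\nu\theta(S\partial_S+S'\partial_{S'})\partial_SO\Big].\end{aligned}\tag{2.4}$$

Take $O=e^{-i\kappa T-i\sigma S}$. The Gamma identity gives $\mathbb E[(S-T)O]=i\sigma\theta^{-1}\mathbb E[S'O]$, which eliminates $S'$. The equation closes:
$$\theta\kappa(\partial_\kappa-\partial_\sigma)\Psi+i\sigma\partial_z\Psi=\sigma^2\big[\partial_\sigma^2+(iv(z)-\nu\sigma/\theta)\partial_\sigma-q^{-2}\big]\Psi .$$
By analyticity this holds for all $z\in\mathbb C$. It is a confluent, finite $N$ relative of the linear equations for ratios of characteristic polynomials used in [11].

Finally put $T_*=x/2q-i$ and $\Psi=e^{-i(\kappa+\sigma)T_*}U$. Then $U(0,\kappa,0)=\overline{R_N(k)}$, and
$$\theta\kappa U_\kappa=\sigma^2U_{\sigma\sigma}+(\theta\kappa-2\sigma^2)U_\sigma-i\sigma U_z+\nu\sigma^2\Big(iz-\frac\sigma\theta\Big)(U_\sigma-iT_*U).\tag{2.5}$$
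The functions $e^{2imz}b_m(\kappa,\sigma)$ solve (2.5) with $\nu=0$; see Appendix A.

### C. A diffusion below the real axis

Equation (2.5) trades a large value of $\kappa$ at $z=0$ for a fixed value of $\kappa$ below the real axis. The information needed there is proved in Section III.

**Proposition 3.** *(a) If $0\le\eta,\kappa,\sigma\le\log^4N$, then $|\Psi(-i\eta,\kappa,\sigma)|\le Ce^{C\eta^2/\log N}$.*

*(b) Fix $A'>0$, $M\ge M_0(A',\theta)$ and $\kappa\geq0$. Uniformly in $0\le\eta\le A'\log N$ and $0\le\sigma\le\log^3N$,*
$$U(-i\eta,\kappa,\sigma)=\sum_{m=0}^Mc_me^{2m\eta}\big(b_m(\kappa,\sigma)+o(1)e^{3\sigma/2}\big).$$

*Proof of Theorem 1.* Take $A'=\sqrt{2A/\theta}+1$ and $M\geq M_0$. Choose $\kappa_0\ge1$ such that all coefficients of $b_m(\kappa,\cdot)$ are positive for $\kappa\ge\kappa_0$ and $m\le M$. Part (b) at $\eta=\sigma=0$ gives $R_N\to1$ pointwise. Convergence of characteristic functions is locally uniform, so we may assume $\kappa\ge e^\theta\kappa_0$.

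Let $\kappa_\tau=\kappa e^{-\theta\tau}$ for $\tau>0$, and let $\tau_1$ be the time at which it equals the constant $\kappa_0$. Thus $1\le\tau_1=O(\log\log N)$. With $\mathsf W$ a Brownian motion, define
$$d\sigma_\tau=(\theta\kappa_\tau-2\sigma_\tau^2)d\tau+\sqrt2\,\sigma_\tau\,d\mathsf W_\tau,\qquad\sigma_0=0,\qquad H_\tau=\int_0^\tau\sigma_u\,du .$$
This diffusion is nonnegative. Put $\mathcal L=\partial_\tau+\sigma^2\partial_\sigma^2+(\theta\kappa_\tau-2\sigma^2)\partial_\sigma$. If $V>0$ satisfies $(\mathcal L+2\omega\sigma)V\le f(\tau)V$, then $Ve^{2\omega H-\int f}$ is a supermartingale. We use three choices of $V$.

First, $V=e^{3\sigma/2}$ allows $f=\frac32\theta\kappa_\tau+\frac43\omega^2$. With $\Sigma=\log^3N$, this gives
$$\mathbb P\big(\sup_{\tau\le\tau_1}\sigma_\tau\ge\Sigma\big)\le e^{-3(\Sigma-\kappa)/2}.\tag{2.6}$$
It also bounds the local martingale $e^{2mH_\tau}b_m(\kappa_\tau,\sigma_\tau)$ in $L^2$ at stopping times up to $\tau_1$. Hence
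$$\mathbb E\big[e^{2mH_\tau}b_m(\kappa e^{-\theta\tau},\sigma_\tau)\big]=B_m(\kappa),\qquad 0\le\tau\le\tau_1.\tag{2.7}$$

Second, $V=(\sigma+\sqrt{\theta\kappa_\tau/2})^\omega$ allows $f=\omega\sqrt{2\theta\kappa_\tau}+\omega^2$, for every $\omega\geq0$. Chernoff's inequality then gives
$$\mathbb P\big(H_{\tau_1}>\sqrt{2\kappa/\theta}+\theta\tau_1/4+h\big)\le e^{-h^2/\tau_1},\qquad h\ge0.\tag{2.8}$$

Third, on $[\tau_1-1,\tau_1]$ take $V=e^{a\sigma}(1+\sigma)^m$ with $a=\frac32(\tau-\tau_1+1)^2$. Then
$$(\mathcal L+2m\sigma)V/V\le-\tfrac a2\sigma^2+(\dot a+2ma)\sigma+C\le C',$$
because $\dot a^2/a=6$. Since $b_m(e^\theta\kappa_0,\sigma)\ge c(1+\sigma)^m$, equation (2.7) at time $\tau_1-1$ yields
$$\mathbb E\,e^{2mH_{\tau_1}+3\sigma_{\tau_1}/2}\le C\,B_m(\kappa),\qquad 0\le m\le M.\tag{2.9}$$

The last term of (2.5) is absorbed by the complex weight
$$dZ=Z\,\nu\sigma\Big(H-\frac\sigma\theta\Big)\Big(\frac{d\mathsf W}{\sqrt2}-iT_*\sigma\,d\tau\Big),\qquad Z_0=1.$$
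Let $\tau$ now be the minimum of $\tau_1$ and the hitting time of $\Sigma$. Up to this time $H\le\log^4N$, and the coefficients of $dZ/Z$ are at most $N^{-1+o(1)}$. Thus $Z_\tau$ has bounded moments, and $|Z_\tau-1|\le N^{-1/2}$ outside an event of probability $e^{-\sqrt N}$. Itô's formula gives the exact identity
$$\overline{R_N(k)}=\mathbb E\big[Z_\tau\,U(-iH_\tau,\kappa_\tau,\sigma_\tau)\big].\tag{2.10}$$

By part (a), the integrand is at most $Ce^{\kappa_\tau+\sigma_\tau}X$, where $X=|Z_\tau|e^{CH_{\tau_1}^2/\log N}$. By (2.8), $\|X\|_6\le N^C$. Hölder's inequality and (2.6) show that paths reaching $\Sigma$ contribute at most $e^{-\Sigma/4+C\log^2N}$.

Among the other paths, those with $H_{\tau_1}>A'\log N$ or $|Z_\tau-1|>N^{-1/2}$ have probability smaller than every power of $N$. So is their contribution, by Hölder's inequality and (2.9) with $m=0$. All these paths are also negligible in (2.7) at time $\tau_1$, because its integrand has $L^2$ norm at most $N^C$ by (2.8) and (2.9).

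On the remaining event, insert part (b) at $\kappa_0$ into (2.10). Equations (2.7) and (2.9) give $\overline{R_N(k)}=\sum_{m\le M}c_mB_m(\kappa)(1+o(1))$. ∎

## III. The harmonics of the Coulomb gas

### A. Two gases and one loop equation

We will compare the Gaussian gas with the circular one. The latter has $N$ points on $\mathbb R/\pi N\mathbb Z$, with density proportional to $\prod_{i<j}|\sin((y_i-y_j)/N)|^\beta$. For it we set $x=0$, $q=1$ and $v=0$.

To treat both at once, write $[u]=u$ on the line and $[u]=N\sin(u/N)$ on the circle. Put
$$K(u)=\partial_u\log[u],\qquad T(z)=\sum_jK(z-y_j),\qquad \phi(u)=e^{-i\kappa K(u)}\big([u]/[u+i\sigma/\theta]\big)^\theta .$$
On the circle, these are the earlier expressions evaluated on the periodically extended configuration.

For $\pm\operatorname{Im}u>0$, let $\xi(u)=K(u)$ on the line and $\xi(u)=K(u)\pm i/N$ on the circle. Then $\xi(\pm iL)=\mp i\alpha(L)$, where $\alpha(L)$ is respectively $1/L$ and $2/(N(e^{2L/N}-1))$. In both cases $|\xi(u)|\le1/|\operatorname{Im}u|$, and
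$$\sum_j|z-y_j|^{-2}\ \text{ and }\ \sum_j|[z-y_j]|^{-2}\quad\text{are at most}\quad\frac{|\operatorname{Im}T(z)|}{|\operatorname{Im}z|}.\tag{3.1}$$

We work in the region $|\operatorname{Re}z|\le c(N+|\operatorname{Im}z|)$, with $c$ small. There $r(z)=\sqrt{q^{-2}-v(z)^2/4}$ satisfies $\operatorname{Re}r\asymp|r|\ge c$. For $\pm\operatorname{Im}z>0$ set
$$T_0=v/2\mp ir,\qquad\delta=T-T_0 .$$
One has $|T_0|\le C$ and $|T_0'|\le C/(N+|\operatorname{Im}z|)$. Integration by parts along the field $\xi(z-y_j)$ gives the loop equation
$$\mathbb E\Big[\Big(\delta(\delta\mp2ir)+\big(1-\tfrac1\theta\big)T'\Big)O+\frac1\theta\sum_j\xi(z-y_j)\,\partial_jO\Big]=0.\tag{3.2}$$

It implies the local law of Bourgade, Mody & Pain [12] in the form
$$\|\delta(z)\|_p\le C\sqrt p\,/|\operatorname{Im}z|,\qquad\|\delta'(z)\|_p\le C\sqrt p\,/|\operatorname{Im}z|^2,\qquad p\geq1.\tag{3.3}$$
Here is a short version of their argument. For $\eta=\operatorname{Im}z>0$, one has $|\delta-2ir|\ge\operatorname{Re}r+|\operatorname{Im}T|$, and consequently $|\delta|\le C|\delta-2ir|$. Taking $O=\delta^{p-1}\bar\delta^p/(\delta-2ir)$ and using (3.1) gives
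$$\mathbb E|\delta|^{2p}\le C\eta^{-1}\mathbb E|\delta|^{2p-1}+Cp\,\eta^{-2}\mathbb E|\delta|^{2p-2}.$$
Hölder's inequality proves the first bound. Cauchy's formula proves the second, after decreasing $c$.

### B. The cost of an imaginary translation

For real $|t|\le\sqrt N$ and $L\ge1$, write $z_\pm=t\pm iL$, $\delta_\pm=\delta(z_\pm)$ and $r_\pm=r(z_\pm)$. Define
$$F=\prod_j\phi(t+i-y_j),\qquad\mathcal B=e^{i\varphi_L(t)}\prod_j\frac{[z_+-y_j]}{[z_--y_j]},$$
$$\varphi_L(t)=\varphi_*+2\int_0^tr-\int_0^L\big(T_0(t+iu)+T_0(t-iu)\big)du .$$
Here $\varphi_*=2\pi N\int_{-2}^x\rho$ on the line and $\varphi_*=0$ on the circle. Then $|F|\le1$, $|\mathcal B|=1$, and
$$\partial_L\log\mathcal B=i(\delta_++\delta_-),\qquad\partial_t\log\mathcal B=\delta_+-\delta_- .\tag{3.4}$$
As $L\to\infty$, $\mathcal B$ tends to $1$ on the line and to $(-1)^N\prod_je^{2iy_j/N}$ on the circle. We call any of the following quantities a *remainder*:
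$$\delta_\pm^2,\qquad\delta'(z_\pm),\qquad\delta_\pm/L,\qquad\sum_j\big(\xi(z_\pm-y_j)-\xi(\pm iL)\big)\partial_j\log F.\tag{3.5}$$
The next lemma adapts the complex translations of McBryan & Spencer [13].

**Lemma 4.** *Fix an integer $m\ge0$ and $0<\varepsilon\le1/8$. Suppose that $\Lambda=\min(L,N)$ is large and $0\le\kappa,\sigma\le\Lambda^{\varepsilon/4}$. Let $Q$ be either $1$ or a remainder multiplied by $L^{3/2}/(1+\kappa+\sigma)$. Then $\mathbb E[F\mathcal B^mQ]$ extends analytically to $|\operatorname{Re}t|\le\sqrt N$, $|\operatorname{Im}t|\le\Lambda^{\varepsilon/4}$, where*
$$|\mathbb E[F\mathcal B^mQ]|\le C\exp\big((1+4\varepsilon)\theta(\operatorname{Im}t)^2/\log\Lambda\big).$$

The case $m=0$, $Q=1$, $L=N$ gives Proposition 3(a).

*Proof.* Put $\ell_1=\Lambda^\varepsilon$, $\ell_2=\Lambda^{1-\varepsilon}$, $\mathfrak l=\log(\ell_2/\ell_1)$ and
$$\chi(y)=\frac1{\mathfrak l}\int_{\ell_1}^{\ell_2}\frac{u\,du}{u^2+y^2}.$$
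On the circle, periodize $\chi$. This changes it by $O(\ell_2^2/N^2)$ on $|y|\le\pi N/2$. Fix a real $t_0$, take representatives $y_j$ closest to $t_0$, and write $\chi_j=\chi(y_j-t_0)$. We have
$$|1-\chi(y)|\le C\frac{1+y^2}{\ell_1^2+y^2},\qquad\chi'(y)^2\le\frac C{\ell_1^2+y^2},\qquad\sum_j\chi_j\le\ell_2|T(t_0+i\ell_2)|.\tag{3.6}$$

In the expectation at $t=t_0+a$, change variables by $y_j\mapsto y_j+a\chi_j$. For complex $|a|\le2\Lambda^{\varepsilon/4}$, each of $[y_i-y_j]$, $t+i-y_j$ and $z_\pm-y_j$ is multiplied by a factor close to $1$. No singularity is met, so the transformed integral is the required analytic continuation.

We estimate it at $a=-i\eta$, with $\eta$ real. Call a random variable *tame* if its $L^p$ norms are $O(\sqrt p)$. Its exponential moments are then bounded. By (3.3), $T(t_0+iu)$ is tame for $u\ge1$.

*The interaction.* Put $D_{ij}=(\chi_i-\chi_j)/[y_i-y_j]$, extended continuously to $i=j$. The modulus of the interaction is multiplied by at most
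$$\exp\Big((1+o(1))\tfrac12\theta\eta^2\sum_{i,j}D_{ij}^2\Big).$$
Write $\chi_j=\int K(z-y_j)\,d\mu(z)$, where $d\mu=\pm i\,du/2\mathfrak l$ at $z=t_0\pm iu$, $\ell_1\le u\le\ell_2$. The identity $K(a)-K(b)=[b-a]/([a][b])$, used twice, gives
$$\sum_{i,j}D_{ij}^2=\iint\Big(\frac{T(z)-T(z')}{[z-z']}\Big)^2d\mu(z)\,d\mu(z').$$
Split $T=T_0+\delta$. The $T_0$ quotient has modulus at most $(2+o(1))/(u+u')$ for points in opposite half-planes, and is $O(1/N)$ otherwise. By (3.3), the $\delta$ quotient has $L^p$ norm at most $C\sqrt p/(uu')$. Minkowski's inequality gives
$$\sum_{i,j}D_{ij}^2\le\frac{2+\varepsilon}{\mathfrak l}+\frac{C}{\ell_1^2}X^2,\qquad X\text{ tame}.$$
The first term gives the asserted exponent. The second contributes a factor with bounded $L^4$ norm, since $\eta/\ell_1\to0$.

*The other factors.* The logarithm of the modulus of the Jacobian, times that of the change in the Gaussian weight, is bounded above by $C\eta^2\sum_j(\chi'(y_j-t_0)^2+\chi_j/N)$. This is tame by (3.1) and (3.6).

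Along the deformation $|\phi'/\phi|\le C(\kappa+\sigma)/(1+(y_j-t_0)^2)$. Hence
$$\log|F|\le C(\kappa+\sigma)|\eta|\,|T(t_0+i\ell_1)|/\ell_1,$$
which is tame. For $\mathcal B$, first move $t$ and then the particles. The first move changes $\log\mathcal B$ by a tame amount, by (3.3) and (3.4). The second changes it by at most $C|\eta|\sum_j\chi_j/\Lambda$, which is also tame.

*The remainders.* Moving the particles changes $L\delta_\pm$ and $L^2\delta'(z_\pm)$ by at most $C|\eta|\sum_j\chi_j/L$, so they remain tame. The last expression in (3.5) is bounded by
$$\frac{C(\kappa+\sigma)}L\sum_j\frac1{|t_0+i-y_j|\,|t_0+iL-y_j|}\le\frac{C(\kappa+\sigma)}{L^{3/2}}\,|T(t_0+i)T(t_0+iL)|^{1/2}.$$
Hölder's inequality completes the proof. ∎

To select a frequency, we use the filter
$$\langle h\rangle_{W,\omega}=\frac1{W\sqrt\pi}\int_{-\sqrt N}^{\sqrt N}h(t)\,e^{-t^2/W^2-2i\omega t}dt,\qquad N^{1/7}\le W\le N^{1/3}.$$
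Suppose that $h$ is an expectation from Lemma 4, multiplied by an analytic factor of size $O(1+|t|/W)$. Moving the contour to $\operatorname{Im}t=-\omega\log\Lambda/\theta$ gives
$$|\langle h\rangle_{W,\omega}|\le C\Lambda^{-(1-4\varepsilon)\omega^2/\theta},\qquad0\le\omega\le\log^2\Lambda.\tag{3.7}$$
Here and below, endpoint terms carry a factor at most $Ce^{-N^{1/3}}$ and are negligible.

### C. Only integer frequencies survive

For the Gaussian gas, put $\psi(t)=\Psi(t+i,\kappa,\sigma)$. From now on $\kappa$ is fixed and $0\le\sigma\le\log^3N$.

**Lemma 5.** *Let $W=N^{1/3}$ and $\Delta=N^{-3/10}$. If $\operatorname{dist}(\omega,\mathbb Z)\ge\Delta$, then $\langle\psi\rangle_{W,\omega}=O(N^{-n})$ for every $n$, uniformly in $\omega$ and $\sigma$.*

*Proof.* Evaluate $S$ and $T$ at $z=t+i$, so that $|S'|\le|\operatorname{Im}S|$. Put
$$\tilde S=S-x/2q,\qquad w=(1+|\tilde S|^2)/|\operatorname{Im}S| .$$
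We first show that each moment of $w$ is bounded for large $N$. Positive moments of $S$ are bounded because, given the particles, $S-T$ is a sum of independent centered Gamma variables with variance at most $|T|/\theta$.

For negative moments, let $d$ be the distance from $t$ to its $n$-th nearest particle. Then $(1+d^2)|\operatorname{Im}S|$ is at least a sum of $n$ independent Gamma weights. Since $n$ is arbitrary, it suffices to bound the moments of $d$. If $d>D$, then
$$|\operatorname{Im}T(t+i\sqrt D)|\le\big(n+2|T(t+iD)|\big)/\sqrt D .$$
For $D\le N^2$ we have $|\operatorname{Im}T_0(t+i\sqrt D)|\ge c$, so (3.3) gives $\mathbb P(d>D)\le C_pD^{-p}$ for every $p$. For $D>N^2$, the event forces $\sum\lambda_j^2\ge D/4$. This sum is Gamma distributed with mean $O(N)$, so the same bound holds.

Now write (2.4) as
$$\partial_t\mathbb E\,O=\mathbb E[\mathcal RO]+\nu\,\mathbb E[(t\mathcal D_1+\mathcal D_2)O],\qquad\mathcal R=S'\partial_T-(1+\tilde S^2)\partial_S-2\tilde SS'\partial_{S'}.$$
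Here $\mathcal D_1,\mathcal D_2$ are fixed differential operators in $S,S'$ with polynomial coefficients. With $e_a=\cos a+\tilde S\sin a$, the flow of $\mathcal R$ is
$$(T,\tilde S,S')\longmapsto\Big(T+\frac{S'\sin a}{e_a},\ \frac{\tilde S\cos a-\sin a}{e_a},\ \frac{S'}{e_a^2}\Big).$$
It has period $\pi$. It preserves $w$ and the domain $\{\operatorname{Im}S<0,\ |S'|<2|\operatorname{Im}S|\}$. On this domain it changes $T$ by at most $2$, and $|e_a|^{-1}\le w$.

Let $\mathcal C$ be the class of functions $e^{-i\kappa T}h(S,S')$, where $h$ is holomorphic on this domain and each derivative of $h$, including $h$ itself, is bounded by a constant times a power of $w$. The flow and the operators $\mathcal D_i$ preserve $\mathcal C$. The integrations by parts behind (2.4) are valid for these functions when $N$ is large, because $|\operatorname{Im}S|\geq\sum_j\gamma_j/\max_j|z-y_j|^2$. Periodicity gives
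$$(\mathcal R-2i\omega)^{-1}=\frac1{e^{-2\pi i\omega}-1}\int_0^\pi e^{-2i\omega a}e^{a\mathcal R}\,da .$$
This operator also preserves $\mathcal C$, at the cost of a factor $O(1/\Delta)$.

Consider $\langle P(t/W)\,\mathbb E\,O\rangle_{W,\omega}$, with $P$ a polynomial and $O\in\mathcal C$. Write $O=(\mathcal R-2i\omega)O_1$ and integrate by parts in $t$. The result is a bounded number of expressions of the same form, each multiplied by
$$O\big(\Delta^{-1}(W^{-1}+W/N)\big)=O(N^{-1/30}).$$
Start from $h=e^{-i\sigma S}$, whose derivatives cost only powers of $\log N$. Iterate any fixed number of times, and then use the moments of $w$. ∎

### D. From the line to the circle

**Lemma 6.** *Fix an integer $m\ge0$, and let $W\asymp N^{1/6}$. Then*
$$|\langle\psi\rangle_{W,m}|\le C(1+\sigma)^CN^{-m^2/\theta}$$
*for $\sigma\le\log^3N$. Moreover, locally uniformly in $\sigma$,*
$$\langle\psi\rangle_{W,m}=e^{-2m}\,c_m\,e^{-i(\kappa+\sigma)T_*}\big(b_m(\kappa,\sigma)+o(1)\big).$$

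*Proof.* For either gas, let $J=\mathbb E[F\mathcal B^m]$ and $I(L)=\langle J\rangle_{W,m}$. On the line, $I(\infty)$ is the quantity we want. We follow $I(L)$ down to a fixed scale $L$, where the two gases agree.

Direct calculation gives
$$\sum_j\xi(z_\pm-y_j)\,\partial_j\log\mathcal B=\pm\Big(T'(z_\pm)+i\alpha(2L)\big(T(z_+)-T(z_-)\big)\Big),$$
and $\sum_j\partial_jF=-\partial_tF$. Differentiate $J$ using (3.4), and apply (3.2) at $z_\pm$ with $O=F\mathcal B^m$. We obtain
$$\partial_LJ=G_1J+G_2\,\partial_tJ+\mathbb E[F\mathcal B^mQ],$$
where $Q$ is a combination of remainders with bounded analytic coefficients, and
$$G_1=\sum_\pm\frac1{2r_\pm}\Big[\Big(\frac{m^2}\theta\pm m\big(1-\tfrac1\theta\big)\Big)T_0'(z_\pm)+\frac{im^2}\theta\alpha(2L)\big(T_0(z_+)-T_0(z_-)\big)\Big],$$
$$G_2=\frac{im\,\alpha(L)}\theta\sum_\pm\frac1{2r_\pm}.$$
In the rectangle of Lemma 4, $|G_i|+N|\partial_tG_i|\le CN/(L(N+L))$.

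Put $G(L)=(G_1+2imG_2)|_{t=0}$. Apply the filter, integrate $\partial_t$ by parts, and estimate the errors with (3.7). For $L\ge L_0=(C+\sigma)^{4/\varepsilon}$,
$$|I'-GI|\le C\Lambda^{-(1-4\varepsilon)m^2/\theta}\Big(\frac{1+\sigma}{L^{3/2}}+\frac{N^{5/6}}{L(N+L)}\Big)\le C\Lambda^{-m^2/\theta}L^{-11/10},$$
provided $\varepsilon$ is small enough. Also $G=-m^2/(\theta L)+O(1/N)$ for $L\le N$, and $G=O(N/L^2)$ for $L\geq N$. Thus $|e^{\int_L^\infty G}|\asymp(\Lambda/N)^{m^2/\theta}$, and
$$I(\infty)=e^{\int_L^\infty G}\,I(L)+O\big(N^{-m^2/\theta}L^{-1/10}\big).\tag{3.8}$$
Taking $L=L_0$ and using $|I(L_0)|\le1$ proves the first assertion.

Now fix $L$ and keep $\sigma$ bounded. Appendix B gives
$$e^{im\varphi_*+\int_L^\infty G}\sim\begin{cases}L^{m^2/\theta}\,c_m&\text{on the line},\\ L^{m^2/\theta}N^{-m^2/\theta}&\text{on the circle}.\end{cases}\tag{3.9}$$

We use the following known result. For any sequence $|t_N|\le N^{1/4}$, the points $y_j-t_N$ converge in law, in the vague topology, to $\mathrm{Sine}_\beta$ with intensity $1/\pi$. For the Gaussian gas this is [14, Theorem 1], which allows a moving center. For the circular gas it is [15], and the two limits coincide [16].

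To apply it, put $\mathfrak c=2mL-\kappa-\sigma$. Using the line version of $\phi$, define
$$h_Y(y)=\phi(i-y)\Big(\frac{y-iL}{y+iL}\Big)^m\exp\frac{i\mathfrak c\,y}{y^2+Y^2}.$$
This function is continuous, has modulus at most $1$, and equals $1+O(y^{-2})$ at infinity. For both gases, with periodic images included on the circle,
$$F\mathcal B^m=e^{im\varphi_L(t)+i\mathfrak c\operatorname{Re}T(t+iY)}\prod_jh_Y(y_j-t).$$
The points with $|y_j-t|>D$ change the product by $O(1/D)$ in $L^1$, by (3.1) and (3.3). Its expectation therefore has the same limit for both gases. Moreover, for $|t|\le N^{1/4}$,
$$\varphi_L(t)=\varphi_*+2t-Lx/q+o(1),\qquad\mathbb E\,|\operatorname{Re}T(t+iY)-x/2q|\le C/Y+o(1).$$
Letting $N$ and then $Y$ tend to infinity, we obtain
$$I(L)=e^{im\varphi_*-i(\kappa+\sigma)x/2q}\big(j(L)+o(1)\big),$$
with the same $j(L)$ for both gases. The argument applies along convergent sequences of $\sigma$, so it is locally uniform in $\sigma$.

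On the circle, Appendix A gives $I(\infty)=N^{-m^2/\theta}e^{-2m-\kappa-\sigma}(b_m+o(1))$. Equations (3.8) and (3.9) then imply
$$L^{m^2/\theta}j(L)=e^{-2m-\kappa-\sigma}b_m+O(L^{-1/10}).$$
Insert this into (3.8) on the line, and let $L\to\infty$ after $N\to\infty$. ∎

### E. Summing the harmonics

*Proof of Proposition 3(b).* Take $W$ and $\Delta$ as in Lemma 5. Let $\hat\psi(\omega)$ be the filter integral of $\psi$ over the whole real line. It differs from $\langle\psi\rangle_{W,\omega}$ by $O(e^{-N^{1/3}})$.

Contour shifts give $|\hat\psi|\le e^{-W^2\omega^2}$ for $\omega<0$ and, by (2.3), $|\hat\psi|\le Ce^{-c\omega^2}$ for $\omega>0$. Fourier inversion is therefore valid at complex arguments:
$$\Psi(-i\eta,\kappa,\sigma)\,e^{(\eta+1)^2/W^2}=\frac W{\sqrt\pi}\int\hat\psi(\omega)\,e^{2\omega(\eta+1)}d\omega .$$
For $M\geq M_0(A',\theta)$, these bounds and (3.7) show that $\omega\ge M+\frac12$ and $\omega\le-\Delta$ contribute $O(1/N)$. By Lemma 5, only the intervals $|\omega-m|\le\Delta$ with $0\le m\le M$ remain.

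Put $W_2=N^{1/6}$. On the $m$-th interval,
$$e^{2\omega(\eta+1)}=e^{2m(\eta+1)}\big(e^{-W_2^2(\omega-m)^2}+O(N^{-4/15})\big).$$
Since $W\Delta=N^{1/30}$, equation (3.7) with small $\varepsilon$ bounds the resulting error by $Ce^{2m\eta}N^{-m^2/\theta-1/5}$. The main term extends to all $\omega$ with negligible error, again by Lemma 5. Fourier transformation of the Gaussian gives
$$\frac W{\sqrt\pi}\int\hat\psi(\omega)\,e^{-W_2^2(\omega-m)^2}d\omega=\frac{W_1}{W_2}\langle\psi\rangle_{W_1,m}+O(e^{-N^{1/3}}),$$
where $W_1^{-2}=W^{-2}+W_2^{-2}$, so that $W_1/W_2\to1$.

Now apply Lemma 6 and multiply by $e^{i(\kappa+\sigma)T_*}$. The coefficient of $c_me^{2m\eta}$ converges to $b_m$ locally uniformly in $\sigma$, and is bounded by $C(1+\sigma)^Ce^\sigma$. Its error is therefore $o(1)e^{3\sigma/2}$ uniformly. The $O(1/N)$ errors are absorbed in the term $m=0$. ∎

This completes the proof of Theorem 1. The argument uses the quadratic potential to close (2.4), and it involves only finitely many harmonics. It leaves open the threshold for other potentials and for non-Gaussian Wigner matrices, as well as the range $k\gg\log^2N$.

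## Appendix A: The circular gas and the functions $b_m$

The integrand of (2.1) is holomorphic while the imaginary parts are ordered, and it vanishes when two points meet. Stokes' theorem gives independence of $c$. Complex conjugation, combined with reversal of the order, shows that $b_m$ is real.

Choose $c=\sqrt{2\kappa/\theta}$ and write $p=c(1+iu)^2$. Then
$$\operatorname{Re}(p+c^2/p)=c(1-u^2)\big(1+(1+u^2)^{-2}\big)$$
has a unique, nondegenerate maximum at $u=0$. Near it, put $p=c+i\sqrt c\,s$, so that $p+c^2/p=2c-s^2+o(1)$. Laplace's method shows that the coefficient of $\sigma^j$ in $b_m$ is asymptotic to
$$\binom mj\Big(\frac2{\theta c}\Big)^j\,c^{\frac m2(1+\frac{m-1}\theta)}e^{2mc}\,\Gamma(1/\theta)^m\int_{s_1<\dots<s_m}\prod_{a<b}(s_b-s_a)^{2/\theta}\prod_ae^{-s_a^2}\frac{ds_a}{2\pi}.$$
This proves positivity and (2.2).

Next, integrate by parts in (2.1) along the field $p_a/(p_a+2\sigma/\theta)$. The factors $e^{p_a}$ give $m-\sigma\partial_\sigma$. The essential singularities give $-(\theta\kappa/2\sigma)(\partial_\kappa-\partial_\sigma)$, and the Vandermonde factor gives $\frac\sigma2\partial_\sigma^2$. Thus
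$$\theta\kappa(\partial_\kappa-\partial_\sigma)b_m=\sigma^2(\partial_\sigma^2-2\partial_\sigma)b_m+2m\sigma b_m ,$$
which is the assertion following (2.5).

For the circular amplitude, let $\mathbb E_{n,\theta}$ denote expectation for $n$ points on the unit circle with weight $\prod_{i<j}|z_i-z_j|^{2\theta}$. We use these facts about Jack polynomials of parameter $1/\theta$ [17, VI.10]:

- The $P_\lambda$ are orthogonal under $\mathbb E_{n,\theta}$, and $P_{(m^n)}(z)=\prod_jz_j^m$.
- The Cauchy identity is $\exp(\theta\sum_k\mathsf p_k(X)\mathsf p_k(Y)/k)=\sum_\lambda P_\lambda(X)Q_\lambda(Y)$, where $\mathsf p_k$ are the power sums.
- The substitution $\mathsf p_k\mapsto(-1)^{k-1}\mathsf p_k/\theta$ sends $P_\lambda$ to $Q_{\lambda'}$ with the inverse parameter.
- One has $Q_{(m^N)}=d_NP_{(m^N)}$, where $d_N=\prod_{i\le N,\,j\le m}\frac{\theta i+j-1}{\theta(i-1)+j}$.

Let $f$ be analytic and nonzero near the closed unit disk, with $f(0)=1$. Then
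$$\mathbb E_{N,\theta}\prod_j(-z_j)^mf(\bar z_j)=d_N\,\mathbb E_{m,1/\theta}\prod_aw_a^{-N}f(w_a)^{-1/\theta}.\tag{A.1}$$
Indeed, the first two facts express each expectation as a single rectangular Jack polynomial, and the last two identify the results.

In our application $z_j=e^{2iy_j/N}$ and $F=e^{-\kappa-\sigma}\prod_jf_0(e^{2i(t+i)/N}\bar z_j)$, with
$$f_0(w)=\exp\Big(-\frac{2\kappa}N\frac w{1-w}\Big)\Big(\frac{1-w}{1-e^{-2\sigma/\theta N}w}\Big)^\theta .$$
Rescaling the $w_a$ in (A.1) extracts $e^{2im(t+i)}$. The new variables are $w_a=e^{-p_a/N}$, with $\operatorname{Re}p_a=2$ and $|\operatorname{Im}p_a|\le\pi N$. When they are ordered, their weight is
$$\prod_{a<b}\Big(2\sin\frac{p_b-p_a}{2iN}\Big)^{2/\theta}.$$

Deform their common contour to $\operatorname{Re}p=2-(\operatorname{Im}p)^2/8$. It remains closed in the $w$-plane and the cyclic order is preserved, so Stokes' theorem applies again. On this contour $f_0^{-1/\theta}$ is bounded and converges to $e^{2\kappa/\theta p}(1+2\sigma/\theta p)$. The factors $w_a^{-N}=e^{p_a}$ justify dominated convergence.

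The measure and the weight contribute $N^{-m-m(m-1)/\theta}$, and ordering contributes $m!$. Dyson's normalization for $\mathbb E_{m,1/\theta}$, relative to uniform probability measure, is $\Gamma(1+m/\theta)/\Gamma(1+1/\theta)^m$ [18]. Stirling's formula gives
$$d_N\sim N^{m-m/\theta}\,\theta^m\,\Gamma(1+m/\theta)/m!.$$
Collecting these factors, we find on the circle, locally uniformly in $\sigma$,
$$\lim_{L\to\infty}\mathbb E[F\mathcal B^m]=e^{2im(t+i)-\kappa-\sigma}N^{-m^2/\theta}\big(b_m(\kappa,\sigma)+o(1)\big).$$
The error does not depend on $t$.

## Appendix B: The constants in (3.9)

On the circle, $G=(2m^2/\theta)(\alpha(2L)-\alpha(L))$ and $\int_L^\infty\alpha=-\log(1-e^{-2L/N})$. Hence
$$\int_L^\infty G=\frac{m^2}\theta\log\frac LN+o(1).$$

On the line, put $\zeta=qT_0(iL)$, so that $\zeta+1/\zeta=x+iL/(Nq)$. As $L$ goes from $0$ to $\infty$, $\zeta$ goes from $\zeta_*=x/2-iq$ to $0$. At $t=0$ we have $r_-=\overline{r_+}$ and $1/2r_+=iq\zeta/(1-\zeta^2)$. The three terms in $G$ are exact differentials:
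$$\frac{T_0'(iL)}{2r_+}\,dL=-\tfrac12\,d\log(1-\zeta^2),$$
$$\operatorname{Re}\frac1{r_+}\cdot\frac{i(T_0(iL)-T_0(-iL))}{2L}\,dL=d\log(1-|\zeta|^2),$$
$$\operatorname{Re}\frac1{r_+}\cdot\frac{dL}L=d\log\Big|\frac{\zeta-\zeta_*}{\zeta-\bar\zeta_*}\Big| .$$
At fixed $L$ and large $N$,
$$1-\zeta^2\to2q\,e^{i\arcsin(x/2)},\qquad1-|\zeta|^2\sim\frac L{Nq^2},\qquad\Big|\frac{\zeta-\zeta_*}{\zeta-\bar\zeta_*}\Big|\sim\frac L{4Nq^3}.$$
Therefore
$$\int_L^\infty G=im\Big(1-\frac1\theta\Big)\arcsin\frac x2+\frac{m^2}\theta\log\frac L{8Nq^3}+o(1),$$
which proves (3.9).
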